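# Stochastic Composite Mirror Descent: Cubic Tails and the Exact Price of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the error of unprojected stochastic composite mirror descent depends on the confidence level $1-\delta$ when the step sizes are not tuned to $\delta$. For non-negative self-bounding losses, Lei and Tang proved a factor $\log^{3/2}(T/\delta)$, and later analyses of Lipschitz problems give $\log(1/\delta)$. We show that the correct factor is $\log^{2/3}(1/\delta)$. The reason is that the iterates have lighter than Gaussian tails: the probability that they ever leave a ball of large radius $R$ is at most $\exp(-cR^3)$. We determine the worst-case radius, up to constants, for every non-increasing square-summable step size sequence. No learner with the same median guarantee as stochastic gradient descent (SGD) can improve the exponent $2/3$. More generally, the optimal trade-off between an exponent $a>1$ on the norm of the solution and an exponent $b$ on $\log(1/\delta)$ is $1/a+1/b=2$, and mirror descent attains all of it. For Lipschitz losses, we also give matching high-probability generalization bounds for multi-pass kernel SGD.

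## 1 Introduction

Stochastic composite mirror descent (SCMD) extends SGD to regularized objectives and non-Euclidean geometries. It is commonly run without projections, and its step sizes are rarely chosen with a failure probability in mind. A single configuration of the algorithm should therefore come with a guarantee at every confidence level.

Lei and Tang [11] gave such guarantees for non-negative losses with a self-bounding property. They showed that the first $T$ iterates stay in a ball of radius $O(\log^{1/2}(T/\delta))$ with probability $1-\delta$, and deduced convergence rates and generalization bounds with a factor $\log^{3/2}(T/\delta)$. For Lipschitz objectives with sub-Gaussian noise, Liu et al. [13] later obtained a factor $\log(1/\delta)$. That factor looks final, since a random walk has Gaussian tails and the error bound involves the squared radius. But the losses that generate a random walk are unbounded below. This raises the question of *what high probability really costs for non-negative losses*.

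We answer this question. Write $L=\log(1/\delta)$.

- Under the hypotheses of [11], the entire trajectory stays in a ball of radius $O(L^{1/3})$. We identify the worst-case radius for each step size sequence.
- With step sizes of order $T^{-1/2}$, the error is $O(L^{2/3}/\sqrt T)$. No learner that matches the median guarantee of SGD does better, even for the hinge loss in one dimension. Changing the mirror map traces the optimal trade-off between norm and confidence.
- For multi-pass kernel SGD with a Lipschitz loss, $n$ examples and constant step sizes summing to $\tau$, the worst-case excess risk is of order $1/\tau+\tau/n+(\tau L^2/n^2)^{1/3}$ whenever this quantity is small.

The mechanism is as follows. A non-negative convex loss that is bounded at the optimum can decrease only at rate $O(1/R)$ at distance $R$ from it. Outward pushes are therefore small. Inward pushes may be large, but they must be rare unless they create a restoring drift. The relevant variance is thus $O(1/R)$, which turns the Gaussian exponent $R^2$ into $R^3$.

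Section 2 recalls SCMD, and Section 3 gives its convergence rates and the lower bounds. Section 4 treats generalization. Section 5 discusses earlier work and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Stochastic Composite Mirror Descent

Let $\mathcal W$ be a finite-dimensional normed space or a separable Hilbert space. No constant below depends on its dimension. We minimize
$$\phi(w)=\mathbb E_z[\varphi(w,z)],\qquad \varphi(w,z)=f(w,z)+r(w),$$
where $f(\cdot,z)$ and $r$ are continuous, convex and **non-negative**.

The mirror map $\Psi$ is differentiable and, after rescaling, $1$-strongly convex. Its Bregman distance is $D_\Psi(u,w)=\Psi(u)-\Psi(w)-\langle u-w,\nabla\Psi(w)\rangle$. Given i.i.d. examples $z_t$, SCMD starts at $w_1=0$ and sets
$$w_{t+1}=\arg\min_{w}\ \eta_t\big[\langle w-w_t,f'(w_t,z_t)\rangle+r(w)\big]+D_\Psi(w,w_t),\tag{2.1}$$
where primes denote subgradients. SGD is the Hilbert space case with $\Psi=\frac12\|\cdot\|^2$ and $r=0$.

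Step sizes are always non-negative and non-increasing. A run of length $T$ is encoded by setting $\eta_t=0$ for $t>T$. We write
$$\tau_k=\sum_{t\le k}\eta_t,\qquad S_k=\sum_{t>k}\eta_t^2,\qquad S=S_0,\qquad \bar w_T=\frac1{\tau_T}\sum_{t\le T}\eta_tw_t .$$

## 3 Convergence Rates

We work under the hypotheses of [11, Theorem 3].

**Assumption 1.** There are $A\ge0$ and $B>0$ such that all subgradients satisfy
$$\|f'(w,z)\|_*^2\le Af(w,z)+B,\qquad \|r'(w)\|_*^2\le Ar(w)+B.$$
Moreover, $\sup_zf(0,z)<\infty$, the objective $\phi$ has a minimizer $w^*$, $2A\eta_1\le1$ and $0<S<\infty$.

The conditions on $f$ hold for the hinge, logistic, Huber, absolute and least squares losses on bounded data. Fix $M>0$ with $\varphi(w^*,z)\le M$ for all $z$, which is possible by [11, Lemma A.3]. Put
$$G=(2AM+4B)^{1/2},\qquad D_t=D_\Psi(w^*,w_t).$$

We use the following known one-step inequality.

**Lemma 1** ([11, Lemma 1 and (B.2)])**.** *For every $u\in\mathcal W$,*
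$$D_\Psi(u,w_{t+1})-D_\Psi(u,w_t)\le\eta_t\big(\varphi(u,z_t)-\varphi(w_t,z_t)\big)+\eta_t^2\big(A\varphi(w_t,z_t)+2B\big).$$

Our main device is to bound the loss difference by a linearization *at the optimum*, truncated using non-negativity. Let $\varphi'(w^*,z;v)$ be the directional derivative at $w^*$, and define
$$Y(w,z)=\varphi(w^*,z)-\varphi(w,z),\qquad X(w,z)=\min\big\{\varphi(w^*,z),\,-\varphi'(w^*,z;w-w^*)\big\}.$$

**Lemma 2.** *Let Assumption 1 hold and let $d=\|w-w^*\|$. Then*
$$Y\le X\le M,\qquad |X|\le Gd,\qquad \mathbb E_zX\le0,\qquad X^+-Y\le2Gd+2Ad^2 .$$

A variable with the first three properties is dominated by a centered variable of variance at most $2GMd$. This is linear in $d$, even when the loss grows quadratically.

### 3.1 Size of the Iterates

The proofs for this subsection and the next are in Supplementary Material B.

**Theorem 3.** *Under Assumption 1, for every $R>0$ with $R^2\ge4D_1+2G^2S$,*
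$$\Pr\Big\{\sup_{t\ge1}\|w_t-w^*\|>R\Big\}\le\exp\Big(-\frac{R^3}{256\,GMS}\Big).$$

**Remark 1.** This replaces the radius $O(\log^{1/2}(T/\delta))$ of [11] by $O(\log^{1/3}(1/\delta))$. Non-negativity is essential. For $f(w,z)=zw$ with random signs $z$ and small constant steps, SGD is a random walk and has Gaussian tails.

For a given step size sequence the radius can be smaller still. For real $k>0$, define
$$J(k)=\sup\Big\{\sum_t\eta_tc_t:\ 0\le c_t\le1,\ \sum_tc_t^2\le k\Big\},$$
and let $\varrho(L)$ be the unique positive solution of
$$\varrho^2=J(L\varrho).\tag{3.1}$$

**Theorem 4.**

*(a) Under Assumption 1, for $L\ge1$, with probability at least $1-e^{-L}$,*
$$\sup_t\|w_t-w^*\|\le C\big(1+\varrho(L)\big),$$
*where $C$ depends only on $D_1,G,M$ and $S$.*

*(b) Let $L\ge3$ and $\varrho(L)\ge4\max\{1,(2S)^{1/3}\}$. There is a hinge loss problem on $\mathbb R$, with inputs in $[-1,1]$ and $w^*=0$, on which SGD satisfies $\sup_t|w_t|\ge\varrho(L)/4$ with probability at least $e^{-L}$.*

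**Remark 2.** For $\eta_t=T^{-1/2}$, $t\le T$, we have $J(k)=\min\{k,T\}^{1/2}$ and hence $\varrho(L)=\min\{L^{1/3},T^{1/4}\}$. So the cubic exponent in Theorem 3 is sharp. For $\eta_t=\eta_1t^{-\theta}$ with $\theta\in(1/2,1)$, inequality (B.2) below gives $J(k)\asymp k^{1-\theta}$ for $k\ge1$. Hence $\varrho(L)\asymp L^{(1-\theta)/(1+\theta)}$.

### 3.2 Suboptimality of the Objective

**Theorem 5.** *Let Assumption 1 hold, $L\ge1$ and $s\in\mathbb N$. Let $R$ be either*
$$\max\big\{(4D_1+2G^2S)^{1/2},\ (256GMSL)^{1/3}\big\}$$
*or the radius in Theorem 4(a). Put $R_t^2=\min\{R^2,\,2D_1+G^2S+2M\tau_t\}$. With probability at least $1-2e^{-L}$,*
$$\sum_{t\ge s}\eta_t\big(\phi(w_t)-\phi(w^*)\big)\le2R^2+8L\sup_{t\ge s}\eta_t\big(GR_t+AR_t^2\big).$$

**Corollary 6.** *Let Assumption 1 hold and $L\ge1$. Each of the following holds with probability at least $1-2e^{-L}$.*

*(a) If $\eta_t=\eta/\sqrt T$ for $t\le T$, and $L\le\sqrt T$, then $\phi(\bar w_T)-\phi(w^*)=O\big(L^{2/3}/\sqrt T\big)$.*

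*(b) If $\eta_t=\eta_1t^{-\theta}$ with $\theta\in(1/2,1)$, then $\phi(\bar w_T)-\phi(w^*)=O\big(L^{2(1-\theta)}T^{\theta-1}\big)$ for all $T$ simultaneously.*

In both cases the exponent of $L$ is below one, and the step sizes do not depend on $L$.

### 3.3 Optimality among All Learners

A *learner* is any possibly randomized map from samples to $\mathcal W$. The next theorem shows that the ability to find a distant solution forces occasional errors on a problem whose solution is near the origin. The proofs for this subsection are in Supplementary Material C.

**Theorem 7.** *Consider the hinge loss or the absolute loss on $\mathbb R$, with inputs in $[-1,1]$. For $R\ge1$ and $0<\epsilon\le1/4$, there are distributions $P_-$ and $P_+$, with minimizers $R$ and $-1$ respectively, that have the following property. If a learner using $n$ examples has error at most $\epsilon$ with probability at least $1/2$ under $P_-$, then under $P_+$ its error exceeds $\epsilon$ with probability at least*
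$$\tfrac14\exp\big(-128\,n\epsilon^2/R\big).$$

Call a problem *normalized* if $\mathcal W$ is a Hilbert space, $r=0$, a minimizer exists, and every $f(\cdot,z)$ is $1$-Lipschitz with $f(0,z)\le1$. For $a>1$, let
$$\Psi_a(w)=\tfrac1a\big(1+\|w\|^2\big)^{a/2}.$$
The choice $a=2$ gives SGD. For $a<2$ this map is not strongly convex, but (2.1) is still well defined.

**Theorem 8.** *Let $a>1$, and define $b$ by*
$$\frac1a+\frac1b=2 .$$

*(a) Run (2.1) with $\Psi_a$ and $\eta_t=T^{-1/2}$, $t\le T$, on a normalized problem. For every $L\ge1$ with $L^b\le\sqrt T$, with probability at least $1-2e^{-L}$,*
$$\phi(\bar w_T)-\phi(w^*)\le C_a\frac{\|w^*\|^a+L^b}{\sqrt T}.$$

*(b) Suppose a learner using $T$ examples has error at most $C(1+\|w^*\|^a)/\sqrt T$ with probability at least $1/2$ on every normalized problem. There are $c,L_0>0$, depending only on $C$ and $a$, such that the following holds whenever $L\ge L_0$ and $L^b\le\sqrt T$. On some one-dimensional hinge loss problem with $|w^*|=1$, the learner's error exceeds $cL^b/\sqrt T$ with probability at least $e^{-L}$.*

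**Remark 3.** The learner in (b) is allowed to know $L$. Thus, among learners with its median guarantee, SGD has the optimal worst-case tail at all these confidence levels at once. The condition $L^b\le\sqrt T$ covers the non-trivial range, since the output $0$ has error at most one. As $a\to\infty$, the exponent $b$ tends to $1/2$, the familiar value for a known bounded domain.

## 4 Generalization Error Bounds

Let $\mathcal W$ be the reproducing kernel Hilbert space of a kernel with $K(x,x)\le1$. Let $f(w,z)=\ell(\langle w,K_x\rangle,y)$, where $\ell(\cdot,y)$ is convex, non-negative and $1$-Lipschitz, with $\ell(0,y)\le1$.

Write $\mathcal E$ for the risk and $\mathcal E_{\mathbf z}$ for the empirical risk on $n$ i.i.d. examples. Multi-pass SGD draws independent uniform indices $j_t\in\{1,\dots,n\}$ and sets
$$w_{t+1}=w_t-\eta_tf'(w_t,z_{j_t}),\qquad t\le T.\tag{4.1}$$
Put $\tau=\tau_T$, $\mathcal E^*=\inf_w\mathcal E(w)$ and
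$$\mathcal D(\lambda)=\min_w\big\{\mathcal E(w)-\mathcal E^*+\lambda\|w\|^2\big\},\qquad V=S+\frac{\tau^2}{n}.$$

The next theorem says that reusing the sample amounts to replacing $S$ by $V$. Neither risk needs to have a minimizer. The proofs for this section are in Supplementary Material D.

**Theorem 9.** *For $L\ge1$, let*
$$\varepsilon=\mathcal D(1/\tau)+\frac{V+(VL)^{2/3}+\tau_{\lceil L\rceil}^2}{\tau}.$$
*If $\varepsilon\le1/1400$, then $\mathcal E(\bar w_T)-\mathcal E^*\le1400\,\varepsilon$ with probability at least $1-3e^{-L}$.*

For the remaining statements, define
$$\varepsilon_*=\frac1\tau+\frac\tau n+\Big(\frac{\tau L^2}{n^2}\Big)^{1/3}.\tag{4.2}$$

**Corollary 10.**

*(a) Suppose $\mathcal D(\lambda)=O(\lambda^\alpha)$ with $0<\alpha<1$, $S=O(1)$ and $\tau\asymp n^{1/(1+\alpha)}$. For large $n$, with probability at least $1-3\exp(-n^{(1-\alpha)/(2+2\alpha)})$,*
$$\mathcal E(\bar w_T)-\mathcal E^*=O\big(n^{-\alpha/(1+\alpha)}\big).$$

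*(b) Suppose the step sizes are constant, $T\ge n$, and $\mathcal E$ has a minimizer of norm at most one. If $L\ge1$ and $\varepsilon_*$ is below an absolute constant, then $\mathcal E(\bar w_T)-\mathcal E^*=O(\varepsilon_*)$ with probability at least $1-3e^{-L}$.*

Part (a) gives the rate of [11] with no logarithmic factor, and with a failure probability that decays faster than any power of $n$. Part (b) is sharp in all three terms, as we now show.

**Theorem 11.** *Consider (4.1) with the absolute loss, a linear kernel and $\eta_1\le1/2$.*

*(a) If $3\le\tau\le n$, there is a distribution with minimizer $0$ for which $\mathcal E(\bar w_T)-\mathcal E^*\ge\tau/(600n)$ with probability at least $1/50$.*

*(b) There is an absolute constant $c>0$ such that the following holds if $S\le\tau^2/n$, $L\ge4$ and $\varepsilon_*\le c$. For some distribution with a minimizer of norm at most one, $\mathcal E(\bar w_T)-\mathcal E^*\ge c\,\varepsilon_*$ with probability at least $e^{-L}$.*

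**Remark 4.** The bound in [11, Theorem 10] grows only logarithmically with $T$, but its constant involves the norm of an empirical minimizer. Lei and Tang describe it as a challenge to obtain logarithmic growth assuming only a population minimizer. Theorem 11(a) rules this out for bounds that are uniform over distributions with a minimizer of given norm. With $\eta_t=t^{-\theta}/2$ and $\theta\in(1/2,1)$, the excess risk can be of constant order after $T\asymp n^{1/(1-\theta)}$ steps, although the minimizer is $0$.

## 5 Related Work and Discussions

### 5.1 Convergence Rates

On a known bounded domain with bounded subgradients, the confidence factor is $\sqrt L$ [15]. On unbounded domains, the closest result we know is that of Liu et al. [13]. For bounded subgradients it has the form $O((D_1+G^2SL)/\tau_T)$. This gives the factor $L$ for untuned steps. It gives $\sqrt L$ when the steps are tuned to $L$, at the cost of multiplying the term $D_1$ by $\sqrt L$ as well. Telgarsky [17] also controls unprojected iterates with steps that depend on the confidence level.

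Recent papers study tails in the interpolation regime [7] and the logarithmic factors in $T$ needed for time-uniform rates [12]. To our knowledge, the cubic tail, equation (3.1) and the exponent $2/3$ are new.

Several ingredients are borrowed. Localizing a martingale to the event that the iterates remain in a ball is standard [9, 17]. Bounding a variance by a mean for non-negative losses underlies optimistic rates [16], and [11] offsets variances against the drift. Truncated linear models were used by Asi and Duchi [2] to design algorithms, whereas we use one only in the analysis and place it at $w^*$. The function $J$ is the dual form of the functional that governs Rademacher sums [14].

### 5.2 Lower Bounds

Theorem 7 is a constrained two-point argument in the tradition of Brown and Low [4]. Carmon and Hinder [5] use related reasoning to quantify the cost of not knowing $\|w^*\|$. Our distributions mix a frequent small input with a rare large one, as Hazan, Koren and Levy [8] did for logistic regression. What is new is the resulting trade-off $1/a+1/b=2$ and its attainment by mirror descent.

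### 5.3 Generalization Error Bounds

Lei, Hu and Tang [10] obtained high-probability rates with logarithmic factors for the whole self-bounding class, including capacity-dependent rates. We follow [10, 11] in comparing with a regularized risk minimizer. The terms $1/\tau+\tau/n$ appear in the expected risk bound of Amir, Livni and Srebro [1] for full-batch gradient descent. The new term in (4.2) is the third one, which gives the exact dependence on confidence. For convex losses that are not linear models, overfitting can occur much sooner [18].

## 6 Conclusions

Non-negativity of the loss gives the iterates of SCMD cubic tails. It sets the price of confidence at $\log^{2/3}(1/\delta)$, and no learner with the same median guarantee pays less. The same exponent governs multi-pass kernel SGD.

Our generalization bounds are restricted to Lipschitz losses. Our lower bounds are worst-case statements about learners that return a point of $\mathcal W$, and the hard distribution depends on $\delta$. We do not claim that the exponent in Corollary 6(b) is sharp, and the endpoint $a=1$ of Theorem 8 is not treated.

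# Supplementary Material

## A Technical Lemmas

### A.1 Concentration Inequalities

For a filtration $(\mathcal F_t)$, write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Lemma A.1.** *Let $L>0$. Each of the following holds for all $T$ simultaneously, with probability at least $1-e^{-L}$.*

*(a) If $\xi_t\le m$ are martingale differences with $\sum_t\mathbb E_t\xi_t^2\le v$, then $\sum_{t\le T}\xi_t\le\sqrt{2vL}+mL$.*

*(b) If $U_t\in[0,c]$ is adapted, then $\sum_{t\le T}\mathbb E_tU_t\le2\sum_{t\le T}U_t+2cL$.*

*Proof.* Part (a) is the one-sided form of Freedman's inequality [6]. For (b), rescale to $c=1$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\big(\sum_{t\le T}(\frac12\mathbb E_tU_t-U_t)\big)$ is a supermartingale. Ville's inequality gives the claim. ∎

**Lemma A.2** ([3, Theorem 2.1])**.** *Let $\mathcal G$ be a class of functions with $|g|\le h$ and $\mathbb Eg^2\le v$. Let $\mathfrak R=\mathbb E\sup_{g}\frac1n\sum_i\sigma_ig(z_i)$, where the $\sigma_i$ are independent random signs. With probability at least $1-e^{-L}$,*
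$$\sup_{g\in\mathcal G}\Big(\mathbb Eg-\frac1n\sum_ig(z_i)\Big)\le4\mathfrak R+\sqrt{\frac{2vL}n}+\frac{3hL}n .$$

**Lemma A.3.** *If $Q(E)\ge1/2$, then $P(E)\ge\frac14\exp(-2\,\mathrm{KL}(Q\|P))$.*

*Proof.* Data processing gives $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$. ∎

We also use the standard bound $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le(q-p)^2/(p(1-p))$.

### A.2 A Localization Principle

All our upper bounds come from the following proposition.

**Proposition A.4.** *Let $D_t\ge0$ be $\mathcal F_{t-1}$-measurable, with $D_1$ deterministic, and let $X_t,Y_t$ be $\mathcal F_t$-measurable. Let $\beta_t\in[0,\eta_t]$ and $e_t,\Lambda,h,m,\mu,\gamma\ge0$ be deterministic. Suppose that on the event $\{D_t\le\Lambda\}$,*
$$D_{t+1}\le D_t+\beta_tY_t+e_t,$$
$$Y_t\le X_t\le m,\qquad |X_t|\le h,\qquad \mathbb E_tX_t^+\le\mu,\qquad \mathbb E_tX_t\le\gamma .$$
*Suppose also that, for some $L>0$ and some integer $k\ge0$,*
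$$D_1+\sum_t(e_t+\gamma\eta_t)+m(\tau_k+\eta_{k+1}L)+2\sqrt{h\mu LS_k}\le\Lambda.\tag{A.1}$$

*(a) With probability at least $1-e^{-L}$, we have $\sup_tD_t\le\Lambda$.*

*(b) Suppose further that $\eta_t(X_t^+-Y_t)\le c$ on $\{D_t\le\Lambda\}$ for all $t\ge s$. Then with probability at least $1-2e^{-L}$, we have both $\sup_tD_t\le\Lambda$ and*
$$\sum_{t=s}^T\beta_t\mathbb E_t[-Y_t]\le2\Lambda+2cL\quad\text{for all }T.$$

*Proof.* Let $I_t$ be the indicator of $\{D_t\le\Lambda\}$. We shrink the negative part of $X_t$ until its mean is non-negative. On $\{I_t=1\}$, put $\kappa_t=\min\{1,\mathbb E_tX_t^+/\mathbb E_tX_t^-\}$, with $\kappa_t=1$ if the denominator vanishes. Define
$$\widetilde X_t=I_t(X_t^+-\kappa_tX_t^-).$$
Then
$$I_tX_t\le\widetilde X_t\le I_tX_t^+,\qquad 0\le\mathbb E_t\widetilde X_t\le\gamma,\qquad \mathbb E_t\widetilde X_t^2\le h\,\mathbb E_t|\widetilde X_t|\le2h\mu .$$

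The martingale differences $\xi_t=\widetilde X_t-\mathbb E_t\widetilde X_t$ are at most $m$. Bound the first $k$ of them deterministically and apply Lemma A.1(a) to the rest. With probability at least $1-e^{-L}$,
$$\sum_{t\le T}\beta_t\xi_t\le m(\tau_k+\eta_{k+1}L)+2\sqrt{h\mu LS_k}\quad\text{for all }T.$$

Work on this event, and put $Z_t=\widetilde X_t-I_tY_t\ge0$. By (A.1), $I_1=1$. If $I_1=\dots=I_T=1$, then summing the recursion and using (A.1) gives
$$D_{T+1}+\sum_{t\le T}\beta_tZ_t\le D_1+\sum_{t\le T}(e_t+\beta_t\widetilde X_t)\le\Lambda .$$
Hence $I_{T+1}=1$. By induction, (a) holds and $\sum_t\beta_tZ_t\le\Lambda$.

For (b), we have $0\le\beta_tZ_t\le c$ for $t\ge s$, and $\mathbb E_tZ_t\ge I_t\mathbb E_t[-Y_t]$. Apply Lemma A.1(b) to $(\beta_tZ_t)_{t\ge s}$. ∎

## B Proofs for Convergence Rates

*Proof of Lemma 2.* Non-negativity gives $Y\le\varphi(w^*,z)$, and convexity gives $Y\le-\varphi'(w^*,z;w-w^*)$. Thus $Y\le X\le M$.

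By Assumption 1, every subgradient $g$ of $\varphi(\cdot,z)$ at a point $u$ satisfies $\|g\|_*^2\le2A\varphi(u,z)+4B$. At $u=w^*$ the right side is at most $G^2$. So the directional derivative has absolute value at most $Gd$, and therefore $|X|\le Gd$.

By monotone convergence, $\mathbb E_z\varphi'(w^*,z;v)=\phi'(w^*;v)$, which is non-negative because $w^*$ is a minimizer. Hence $\mathbb E_zX\le0$.

Finally, let $g$ be a subgradient at $w$. Convexity gives $-Y\le d\|g\|_*$, so $\|g\|_*^2\le G^2+2Ad\|g\|_*$. It follows that $\|g\|_*\le G+2Ad$ and $X^+-Y\le2Gd+2Ad^2$. ∎

**Common setup for Theorems 3, 4(a) and 5.** Take $Y_t=Y(w_t,z_t)$ and $X_t=X(w_t,z_t)$. Substituting $\varphi(w_t,z_t)=\varphi(w^*,z_t)-Y_t$ in Lemma 1 gives
$$D_{t+1}\le D_t+\beta_tY_t+\tfrac12G^2\eta_t^2,\qquad \beta_t=\eta_t(1-A\eta_t)\in[\eta_t/2,\eta_t].$$
Let $\Lambda=R^2/2$. By strong convexity, $D_t\le\Lambda$ implies $\|w_t-w^*\|\le R$. By Lemma 2, we may take $h=GR$, $m=\min\{M,GR\}$, $\mu=M$ and $\gamma=0$ in Proposition A.4. If $R^2\ge4D_1+2G^2S$, then (A.1) follows from
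$$m(\tau_k+\eta_{k+1}L)+2\sqrt{GMRLS_k}\le R^2/4.\tag{B.1}$$

*Proof of Theorem 3.* Take $L=R^3/(256GMS)$ and $k=\lfloor L\rfloor$. Then
$$\tau_k\le\sqrt{LS},\qquad \eta_{k+1}\le\sqrt{S/(k+1)}\le\sqrt{S/L},\qquad m\le\sqrt{GMR}.$$
The left side of (B.1) is therefore at most $4\sqrt{GMRLS}=R^2/4$. Apply Proposition A.4(a). ∎

*Proof of Theorem 4.* We first record some properties of $J$. It is non-decreasing, and rescaling $(c_t)$ shows that
$$J(\lambda k)\le\sqrt\lambda\,J(k)\quad\text{for }\lambda\ge1.$$
Hence $J(L\varrho)/\varrho^2$ is continuous in $\varrho$ and decreases strictly from $\infty$ to $0$. So (3.1) has a unique solution.

For integers $k\ge1$,
$$\max\{\tau_k,\sqrt{kS_k}\}\le J(k)\le\tau_k+\sqrt{kS_k}.\tag{B.2}$$
The upper bound is Cauchy–Schwarz. The choice $c_t=\mathbb 1\{t\le k\}$ gives $J(k)\ge\tau_k$. If $S_k>k\eta_{k+1}^2$, then $c_t=\eta_t\sqrt{k/S_k}\,\mathbb 1\{t>k\}$ is feasible and gives $J(k)\ge\sqrt{kS_k}$. Otherwise $\sqrt{kS_k}\le k\eta_{k+1}\le\tau_k$.

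(a) Write $\varrho=\varrho(L)$. Let $R\ge\max\{1,\varrho\}$ and $k=\lceil LR\rceil$, so that $L\le k\le2LR$. Using $\eta_{k+1}L\le\tau_k$ and (B.2), the left side of (B.1) is at most
$$2\big(M+\sqrt{GM}\big)J(2LR)\le2\big(M+\sqrt{GM}\big)\sqrt{2R}\,\varrho^{3/2}.$$
This is at most $R^2/4$ once $R^3\ge128(M+\sqrt{GM})^2\varrho^3$. All the requirements on $R$ hold for $R=C(1+\varrho)$ with a suitable $C$.

(b) Let $R=\varrho/4\ge1$. Let every label be $1$. Let the input be $-1$ with probability $\pi=1/(R+1)$, and $1/R$ otherwise. The hinge risk is constant on $[-1,R]$, so $0$ is a minimizer. As long as $w_t<R$, we have $w_{t+1}\ge w_t+\eta_tx_t$. It therefore suffices to show that $W=\sum_{t\le N}\eta_tx_t\ge R$ with probability at least $e^{-L}$, for some $N$.

Since $J(LR/4)\ge J(L\varrho)/4=4R^2$, there are $N$ and $c_1,\dots,c_N\in[0,1]$ with
$$\sum_tc_t^2\le LR/4,\qquad\sum_t\eta_tc_t\ge2R^2 .$$
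Let $P$ be the law of $(x_1,\dots,x_N)$. Let $Q$ be the product law under which $x_t=-1$ has probability $(1-c_t)\pi$. Then
$$\mathbb E_Qx_t=\frac{c_t}R,\qquad \mathbb E_Qx_t^2\le\frac1R,\qquad \mathrm{KL}(Q\|P)\le\sum_t\frac{c_t^2}R\le\frac L4 .$$
Thus $\mathbb E_QW\ge2R$, and Chebyshev's inequality gives $Q(W<R)\le S/R^3\le1/2$. By Lemma A.3, $P(W\ge R)\ge\frac14e^{-L/2}\ge e^{-L}$. ∎

*Proof of Theorem 5.* By the two preceding proofs, both choices of $R$ satisfy (B.1). Since $Y_t\le M$, the recursion also gives the deterministic bound
$$\|w_t-w^*\|^2\le2D_1+G^2S+2M\tau_t.\tag{B.3}$$
Hence $\|w_t-w^*\|\le R_t$ on $\{D_t\le\Lambda\}$. By Lemma 2, Proposition A.4(b) applies with $c=2\sup_{t\ge s}\eta_t(GR_t+AR_t^2)$. To finish, use $\mathbb E_t[-Y_t]=\phi(w_t)-\phi(w^*)\ge0$ and $\eta_t\le2\beta_t$. ∎

*Proof of Corollary 6.* (a) Take $s=1$ and $R=O(L^{1/3})$ in Theorem 5. Since $L\eta_t\le\eta$, the right side is $O(L^{2/3})$. Divide by $\tau_T=\eta\sqrt T$ and use convexity.

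(b) Take $s=\lceil L\rceil$ and the radius of Theorem 4(a), so that $R^2=O(L^{2(1-\theta)/(1+\theta)})$. We have $\eta_t(GR_t+AR_t^2)=O(t^{1-2\theta})$, so the sum over $t\ge s$ is $O(L^{2-2\theta})$. By Lemma 2 and (B.3), $\phi(w_t)-\phi(w^*)=O(1+\tau_t)$. The sum over $t<s$ is therefore $O(\tau_s+\tau_s^2)=O(L^{2-2\theta})$. Divide by $\tau_T\asymp T^{1-\theta}$ and use convexity. ∎

## C Proofs for Optimality

*Proof of Theorem 7.* Let every label be $1$. Under $P_\pm$, let the input be $-1$ with probability $\pi_\pm=(1\pm2\epsilon)/(R+1)$, and $1/R$ otherwise. For either loss, the risk is
$$\phi_\pm(w)=1\pm2\epsilon w/R\qquad\text{on }[-1,R].$$
It is decreasing to the left of this interval and increasing to the right. So the minimizer is $-1$ under $P_+$ and $R$ under $P_-$.

Let $E$ be the event that the output is at least $R/2$. Under $P_-$, the error exceeds $\epsilon$ off $E$, so $E$ has probability at least $1/2$. Under $P_+$, the error exceeds $\epsilon$ on $E$. Since $1/(R+1)\le\pi_+\le3/4$,
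$$\mathrm{KL}(P_-\|P_+)\le\frac{(\pi_+-\pi_-)^2}{\pi_+(1-\pi_+)}\le\frac{64\epsilon^2}R .$$
Apply Lemma A.3 to the joint laws of the $n$ examples and the learner's internal randomness. ∎

*Proof of Theorem 8.* (a) Here $C$ denotes constants depending only on $a$, and $\eta=T^{-1/2}$. Direct differentiation gives $\nabla\Psi_a(w)=(1+\|w\|^2)^{a/2-1}w$, which is a bijection of $\mathcal W$. It also gives
$$\nabla^2\Psi_a(w)\succeq\frac{\min\{1,a-1\}}{1+\|w\|}\,I,\qquad 1+\|\nabla\Psi_a(w)\|\asymp(1+\|w\|)^{a-1}.$$

With $\zeta_t=\nabla\Psi_a(w_t)$, the update reads $\zeta_{t+1}=\zeta_t-\eta f'(w_t,z_t)$. The segment $[\zeta_t,\zeta_{t+1}]$ has length at most one. By the two estimates above, the Hessian of the conjugate $\Psi_a^*$ has norm at most $C(1+\|w_t\|)$ on this segment. Since $D_t=\Psi_a(w^*)+\Psi_a^*(\zeta_t)-\langle w^*,\zeta_t\rangle$, Taylor's formula and the convexity of $f$ give
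$$D_{t+1}\le D_t+\eta Y_t+C\eta^2(1+\|w_t\|),\qquad Y_t=f(w^*,z_t)-f(w_t,z_t).$$

Next,
$$D_{\Psi_a}(w^*,w)\ge(1+\|w\|^2)^{a/2}\Big[\frac{\|w\|^2-\|w\|\|w^*\|}{1+\|w\|^2}-\frac1a\Big],$$
and the bracket is at least $(a-1)/(2a)$ once $\|w\|\ge C(1+\|w^*\|)$. Put $q=\|w^*\|^a+L^b\ge1$ and $\Lambda=Nq$, with $N\ge1$ to be chosen. Then $D_t\le\Lambda$ implies
$$1+\|w_t\|+\|w^*\|\le R:=C\Lambda^{1/a}.$$

Apply Proposition A.4 with $X_t=Y_t$, $\beta_t=\eta_t$, $e_t=CR\eta_t^2$, $h=m=R$, $\gamma=0$ and $k=0$. We may take $\mu=1$, because $\mathbb E_tY_t^+\le\phi(w^*)\le\phi(0)\le1$. From $1/b=2-1/a$ and $\eta\le L^{-b}$, we get
$$L\le q^{2-1/a},\qquad \eta L\le L^{1-b}\le q^{1-1/a}.$$
The left side of (A.1) is therefore at most
$$Cq+CR+\eta LR+2\sqrt{RL}\le CN^{1/a}q .$$
Since $a>1$, this is at most $Nq$ for a large enough $N$ depending only on $a$. Proposition A.4(b) with $s=1$ and $c=\eta R$ now gives $\sum_{t\le T}\eta(\phi(w_t)-\phi(w^*))\le Cq$. Divide by $\sqrt T$ and use convexity.

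(b) Let $R=(c_1L)^{1/(2a-1)}$ and
$$\epsilon=\frac{2CR^a}{\sqrt T}=\frac{2Cc_1^bL^b}{\sqrt T}.$$
Choose $c_1>0$ so that $2Cc_1^b\le1/4$ and $512C^2c_1\le1/2$, and let $L_0=\max\{3,1/c_1\}$. Then $R\ge1$ and $\epsilon\le1/4$, and the learner satisfies the hypothesis of Theorem 7 with $n=T$. Since $128T\epsilon^2/R=512C^2c_1L\le L/2$, its error under $P_+$ exceeds $\epsilon$ with probability at least $\frac14e^{-L/2}\ge e^{-L}$. ∎

## D Proofs for Generalization Bounds

*Proof of Theorem 9.* Let $u$ minimize $\mathcal E(w)+\|w\|^2/\tau$. Then $\mathcal E(u)\le\mathcal E(0)\le1$. Since $-2u/\tau\in\partial\mathcal E(u)$,
$$\mathcal E(u)-\mathcal E(w)\le2\|u\|\|w-u\|/\tau\quad\text{for all }w.\tag{D.1}$$
Put $k=\lceil L\rceil$, $R_0=\sqrt{\tau\varepsilon}$ and $R=32R_0$. Each of $\|u\|$, $\sqrt V$, $(VL)^{1/3}$ and $\tau_k$ is at most $R_0$. Also $L\tau/n\le LV/\tau\le R_0^3/\tau\le R_0$.

*Step 1: the sample.* Let
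$$\mathcal C=\{w:\ \|w-u\|\le R,\ \mathcal E(w)\le\mathcal E(u)+1\},\qquad g_w=f(w,\cdot)-f(u,\cdot).$$
For $w\in\mathcal C$ we have $|g_w|\le R$. By non-negativity,
$$\mathbb Eg_w^2\le R\big(\mathcal E(w)+\mathcal E(u)\big)\le3R.$$
The contraction inequality bounds the Rademacher average of this class by $R/\sqrt n$. By Lemma A.2, with probability at least $1-e^{-L}$, every $w\in\mathcal C$ satisfies
$$\big(\mathcal E(w)-\mathcal E(u)\big)-\big(\mathcal E_{\mathbf z}(w)-\mathcal E_{\mathbf z}(u)\big)\le\frac{4R}{\sqrt n}+\sqrt{\frac{6RL}n}+\frac{3RL}n\le256\,\varepsilon .$$

Fix such a sample. We claim that whenever $\|w-u\|\le R$,
$$\mathcal E_{\mathbf z}(w)-\mathcal E_{\mathbf z}(u)\ge\min\{\mathcal E(w)-\mathcal E(u),1\}-256\,\varepsilon.\tag{D.2}$$
This is immediate for $w\in\mathcal C$. Otherwise, the segment $[u,w]$ contains a point $w'\in\mathcal C$ with $\mathcal E(w')=\mathcal E(u)+1$. Then $\mathcal E_{\mathbf z}(w')-\mathcal E_{\mathbf z}(u)\ge1-256\varepsilon>0$, and convexity gives the same lower bound at $w$.

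Taking $w=0$ in (D.2) shows that $\mathcal E_{\mathbf z}(u)\le2$.

*Step 2: the indices.* Condition on the sample, and apply Proposition A.4 with
$$D_t=\tfrac12\|w_t-u\|^2,\qquad X_t=Y_t=f(u,z_{j_t})-f(w_t,z_{j_t}),$$
$$\beta_t=\eta_t,\qquad e_t=\tfrac12\eta_t^2,\qquad \Lambda=\tfrac12R^2,\qquad h=m=R,\qquad\mu=2 .$$
The required recursion follows by expanding the square in (4.1) and using convexity. By (D.1) and (D.2), we may take $\gamma=(64+256)\varepsilon$. The left side of (A.1) is then at most
$$(1+320+64+16)R_0^2\le512R_0^2=\Lambda .$$

Use Proposition A.4(b) with $s=k+1$ and $c=\eta_{k+1}R$, and bound the first $k$ terms by the Lipschitz property. With conditional probability at least $1-2e^{-L}$, all iterates lie within distance $R$ of $u$ and
$$\sum_{t\le T}\eta_t\big(\mathcal E_{\mathbf z}(w_t)-\mathcal E_{\mathbf z}(u)\big)\le R\tau_k+R^2+2R\tau_k\le1120R_0^2 .$$

*Step 3: conclusion.* By convexity, $\|\bar w_T-u\|\le R$ and $\mathcal E_{\mathbf z}(\bar w_T)-\mathcal E_{\mathbf z}(u)\le1120\varepsilon$. Since $1376\varepsilon<1$, inequality (D.2) gives $\mathcal E(\bar w_T)-\mathcal E(u)\le1376\varepsilon$. Finally, $\mathcal E(u)-\mathcal E^*\le\varepsilon$. ∎

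*Proof of Corollary 10.* (a) Take $L=n^{(1-\alpha)/(2+2\alpha)}$. Then $V\asymp L^2$, $(VL)^{2/3}\asymp L^2$ and $\tau_{\lceil L\rceil}^2\le2SL$. Hence
$$\varepsilon=O(\tau^{-\alpha}+L^2/\tau)=O\big(n^{-\alpha/(1+\alpha)}\big).$$

(b) Here $\mathcal D(1/\tau)\le1/\tau$ and $V\le2\tau^2/n$. Also $\tau_{\lceil L\rceil}^2/\tau\le4\tau L^2/n^2\le4\varepsilon_*^3$. Hence $\varepsilon=O(\varepsilon_*)$. ∎

*Proof of Theorem 11.* (a) Let $x$ be uniform on the standard basis of $\mathbb R^n$. Independently, let $y=1$ with probability $1/3$, and $y=0$ otherwise. Then
$$\mathcal E(w)-\mathcal E(0)\ge\frac{\|w\|_1}{3n}.$$

Let $I$ be the set of indices $i$ for which $y_i=1$ and $x_i$ occurs only once in the sample. Each $i$ belongs to $I$ with probability at least $1/(3e)$. Let $t_*$ be the first time with $\tau_{t_*}\ge\tau/3$, so that $\tau_{t_*}\le\tau/2$. Put
$$U_i=\sum_{t\le t_*}\eta_t\mathbb 1\{j_t=i\},\qquad H=\sum_{i\in I}\min\{U_i,1/2\}\le\tau/2 .$$

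For $i\in I$, the coordinate $\langle w_t,x_i\rangle$ changes only when $j_t=i$. It then increases by $\eta_t$ if it is below $1$, and otherwise decreases by at most $1/2$. So it is always non-negative, and it is at least $\min\{U_i,1/2\}$ for $t>t_*$. These times carry at least half of the averaging weight, so
$$\mathcal E(\bar w_T)-\mathcal E^*\ge H/(6n).$$

We have $\mathbb EU_i=\tau_{t_*}/n\le1/2$ and $\mathbb EU_i^2\le(\eta_1+\mathbb EU_i)\mathbb EU_i\le\mathbb EU_i$. Since $\min\{U,1/2\}\ge U-U^2/2$, it follows that $\mathbb E\min\{U_i,1/2\}\ge\tau/(6n)$. The $U_i$ are independent of $I$, so $\mathbb EH\ge\tau/(18e)\ge\tau/50$. Together with $H\le\tau/2$, this gives $\Pr\{H\ge\tau/100\}\ge1/50$.

(b) For small $c$ we have $3\le\tau\le n$, so part (a) applies. We also need an example for the term $1/\tau$. Let $y=1$, and let $x=1$ with probability $1/(4\tau)$ and $x=0$ otherwise. The minimizer is $1$. We have $\bar w_T\le\sum_t\eta_tx_{j_t}$, a non-negative variable with mean $1/4$. So the excess risk is at least $1/(8\tau)$ with probability at least $1/2$.

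Now put $C_1=12600$, $c_1=(256C_1^2)^{-1/3}$ and $R=c_1(\tau^2L/n)^{1/3}$. The third term of $\varepsilon_*$ equals $R^2/(c_1^2\tau)$.

If $R^2\le1+\tau^2/n$, then $\varepsilon_*=O(1/\tau+\tau/n)$. One of the two examples above proves the claim, since $e^{-L}<1/50$.

Otherwise, $R\ge1$ and $\varepsilon_*=O(R^2/\tau)$. Let $\epsilon=C_1R^2/\tau$, which is at most $1/4$ for small $c$. Apply Theorem 9 with confidence parameter $2$ to the distribution $P_-$ of Theorem 7. The quantity $\varepsilon$ in that theorem is at most
$$\frac{R^2+V+(2V)^{2/3}+2S}{\tau}\le\frac{9R^2}\tau=\frac{\epsilon}{1400}.$$
So under $P_-$, the error of (4.1) is at most $\epsilon$ with probability at least $1-3e^{-2}>1/2$. Since $128n\epsilon^2/R=L/2$, Theorem 7 shows that under $P_+$ the error exceeds $\epsilon$ with probability at least $\frac14e^{-L/2}\ge e^{-L}$. ∎
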